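# Hardness Bounds for Inference using Explicit Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference in cooperative cut models whose cost function is part of the input. The lower bound of Jegelka & Bilmes (2011) for these models requires the cost to be hidden behind an oracle. We remove this requirement at the price of a smaller exponent. Unless NP = RP, no polynomial-time algorithm achieves a factor $m^{1/3-\varepsilon}$ on graphs with $m$ edges, even for an explicitly given matroid rank function. We also show that both structural guarantees of Jegelka & Bilmes are essentially optimal for explicit costs. The length of the longest path cannot be improved by any constant factor, and the number of boundary nodes of the optimal cut cannot be improved in the exponent.

## 1. Introduction

Given a distribution $p(x)\propto\exp(-E(x))$ over binary vectors, the "most probable explanation" (MPE) problem asks for a minimizer of the energy $E$. Jegelka & Bilmes (2011), henceforth JB, consider energies that measure a cut in a graph by a submodular function of its edges. They give algorithms with three approximation factors:

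- $\Delta$, the smaller of the number of tails and the number of heads of the edges in an optimal cut (their Theorem 3);
- $O(\sqrt m\log m)$, where $m$ is the number of edges (their Lemma 4);
- $|P_{\max}|$, the length of the longest simple path between the terminals (their Lemmas 5 and 6).

Their Theorem 7 complements these with a lower bound: no polynomial-time algorithm achieves $o(\sqrt{m/\log m})$ *if it can only query the cost function*.

This condition is essential to the proof. The hard functions are defined in terms of their own optimal cut, so anyone who can read the definition can solve the instance. In inference, however, we usually have the model at hand. The oracle bound leaves open that an algorithm could exploit it and do far better than all three factors.

Published bounds for explicit costs are much weaker. Jegelka & Bilmes (2017) prove that exact minimization is NP-hard. For label costs and input length $I$, Zhang et al. (2011) prove NP-hardness of a factor $2^{(\log I)^{1-o(1)}}$. For the closely related minimum monotone satisfying assignment problem, the PCPs of Dinur et al. (2015) yield $I^{1/(\log\log I)^{O(1)}}$ (Hirahara, 2022). These factors are subpolynomial. Exponent $1/4-\varepsilon$ is known for red-blue set cover under an average-case conjecture (Chlamtáč et al., 2023). Exponent $1/3$ appears in an integrality gap for label cuts (Zhang & Tang, 2019) and in a bound on data structures that represent optimal cooperative cuts (Balcan & Harvey, 2018). Neither of these last two results limits general algorithms on explicit inputs.

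We show that, for every fixed $\varepsilon>0$, the following factors are impossible in polynomial time.

| Explicit cost | Excluded factors | Assumption | Result |
|---|---|---|---|
| matroid rank | $m^{1/3-\varepsilon}$ and $(1-\varepsilon)\lvert P_{\max}\rvert$ | NP ≠ RP | Theorem 5 |
| matroid rank | $m^{1/4-\varepsilon}$ and $\Delta^{1-\varepsilon}$ | P ≠ NP | Theorem 8 |
| label cost | $m^{1/8-\varepsilon}$ | ETH | Theorem 10 |

Theorem 5 is the main result. It does not reach the oracle exponent $1/2$. It does determine the best possible factor, including the leading constant, on graphs whose paths are as long as $m^{1/3-\varepsilon}$.

Our starting point is an idea of Dobzinski & Vondrák (2012), also used by Ene et al. (2013). The hidden set encodes the solution of a formula, and the function is evaluated by list decoding. Those papers transfer constant-factor bounds. For a factor close to $k$, we must recover a cut from an edge set that contains barely more than a $1/k$ fraction of it, which is the overlap expected by chance. Here $k$ is polynomially large, and the length of the code determines the exponent. We construct such a family of cuts in a graph with roughly $k^3$ edges.

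### 1.1. The explicit cut model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with terminals $s,t$, and let $f:2^{\mathcal E}\to\mathbb R_+$ be normalized, nondecreasing and submodular. A *cut* is an edge set that meets every $(s,t)$-path. The cooperative cut problem is

$$\min f(C)\quad\text{s.t. } C\subseteq\mathcal E \text{ is a cut in }\mathcal G. \tag{1}$$

The associated energy of a node labeling is the cost of the edges that leave its $s$ side. Every cut contains such a set of edges, so Problem (1) is equivalent to minimizing this energy.

**Definition 1 (Explicit instance).** *An instance of Problem (1) is explicit if it consists of $\mathcal G$ and a Boolean circuit that computes $f(C)$ exactly from the indicator vector of $C$. Running times are measured in the total size of the graph and the circuit.*

### 1.2. Preliminaries and notation

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. The cut $C^*$ is an optimal cut that is minimal under inclusion, and $\Delta$ refers to this cut. An algorithm has factor $\alpha$ if its output satisfies $f(\widehat C)\le\alpha f(C^*)$. For a randomized algorithm, this may hold either in expectation or with probability at least $1/2$. All our graphs have $n\le m$ nodes, so the bounds also hold with $n$ in place of $m$. The proofs apply unchanged to undirected graphs.

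A *matroid rank function* is an integral, normalized, nondecreasing submodular function with $f(\{e\})\le1$ for all $e$. A set $I$ is *independent* if $f(I)=|I|$. The greedy algorithm computes $f(C)$ by growing a maximal independent subset of $C$. A *label cost* assigns one label to each edge and counts the distinct labels in a set.

We use three standard tools:

- Submodular functions can be minimized in polynomial time (Fujishige, 2005).
- There is a randomized polynomial-time map on CNF formulas that preserves unsatisfiability and, with inverse polynomial probability, turns a satisfiable formula into one with exactly one solution (Valiant & Vazirani, 1986).
- Over finite fields of characteristic two, we can construct irreducible polynomials (Shoup, 1990) and find all roots of a polynomial (Berlekamp, 1970) in deterministic polynomial time.

The exponential time hypothesis (ETH) implies that 3-SAT on $N$ variables has no algorithm with running time $2^{o(N)}$ (Impagliazzo & Paturi, 2001).

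Throughout, $\varepsilon\in(0,1)$ is fixed, and degrees of polynomial bounds may depend on it. Input formulas are assumed to be sufficiently large.

## 2. Reductions

We first make the instances of JB explicit, and then give two other reductions. Let $\mathcal G(\ell,k)$ consist of $\ell$ internally disjoint $(s,t)$-paths with $k$ edges each. Thus $m=\ell k$ and $|P_{\max}|=k$. For an integer $1\le\beta\le\ell$ and a set $R$ with one edge from each path, define

$$h(C)=\min\{|C|,\ell\},\qquad f_R(C)=\min\big\{|C\setminus R|+\min\{|C\cap R|,\beta\},\ \ell\big\}. \tag{2}$$

JB adapt these functions from Goemans et al. (2009) and Svitkina & Fleischer (2008). Every cut costs $\ell$ under $h$, whereas $f_R(R)=\beta$. We want to evaluate $f_R$ without being told $R$. The following lemma says what this takes.

**Lemma 1.** *The value $f_R(C)$ can be computed with at most $m$ tests of the form "is $|I\cap R|>\beta$?", each on a set with $|I|\le\ell$. If every test is answered by "no", the same procedure computes $h(C)$.*

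*Proof.* The function $f_R$ is the rank function of a truncated partition matroid, in which $I$ is independent if and only if $|I|\le\ell$ and $|I\cap R|\le\beta$. Run the greedy algorithm. Without the second condition, it returns $\min\{|C|,\ell\}$. □

### 2.1. Hiding a cut with concatenated codes

We divide the paths into blocks and encode a message in two steps. An algebraic outer code assigns a symbol to each block. A random inner code then turns this symbol into one edge on each path of the block. The outer alphabet is much larger than the graph, but only the decoder needs to enumerate it.

#### 2.1.1. Parvaresh–Vardy codes

The outer code is due to Parvaresh & Vardy (2005). Let $c,r\ge1$ be constant integers, let $b\ge2$ be a power of two, and let $\mathbb F$ be the field with $q=b^c$ elements. Fix an irreducible polynomial $\Lambda\in\mathbb F[X]$ of degree $N\ge3$. A *message* is a polynomial $p\in\mathbb F[X]$ of degree less than $N$. Put

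$$p_j=p^{\,b^j}\bmod\Lambda,\qquad \bar p(x)=(p_0(x),\dots,p_{r-1}(x)),\qquad \Gamma(p)=\{(x,\bar p(x)):x\in\mathbb F\}.$$

For a set $J$ of messages, $\Gamma(J)=\bigcup_{p\in J}\Gamma(p)$. We abbreviate

$$\eta=Nbr.$$

The next lemma is the interpolation argument of Parvaresh & Vardy, in the version of Guruswami et al. (2009). We include the proof because Section 2.2.1 needs the additional term $\Gamma(L)$.

**Lemma 2.** *Let $1\le a\le q$ and $1\le K\le b^r$ be integers, and let $U\subseteq\mathbb F^{r+1}$ with $|U|<aK$. In time polynomial in $q$ and $N$, we can compute a set $L$ of fewer than $K$ messages such that every message $p\notin L$ satisfies*

$$|\Gamma(p)\cap(U\cup\Gamma(L))|<a+\eta.$$

*Proof.* For $0\le i<K$ with base-$b$ digits $i_0,\dots,i_{r-1}$, let $M_i(Y)=\prod_jY_j^{i_j}$. Consider polynomials

$$T(X,Y)=\sum_{i<K}T_i(X)M_i(Y),\qquad \deg T_i<a.$$

They have $aK>|U|$ coefficients, so linear algebra yields a nonzero $T$ that vanishes on $U$. Divide $T$ by the highest power of $\Lambda$ that divides all $T_i$. Since $\Lambda$ has no root in $\mathbb F$, the result still vanishes on $U$.

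Let $L$ contain the messages $p$ for which $T(X,p_0(X),\dots,p_{r-1}(X))$ is the zero polynomial. Then $T$ vanishes on $U\cup\Gamma(L)$. For $p\notin L$, this univariate polynomial is nonzero and has degree at most $a-1+(N-1)(b-1)r<a+\eta$. Each point of $\Gamma(p)\cap(U\cup\Gamma(L))$ gives a different root, which proves the inequality.

Modulo $\Lambda$, we have $M_i(p_0,\dots,p_{r-1})\equiv p^i$. Hence every $p\in L$ is a root of $\sum_{i<K}(T_i\bmod\Lambda)Z^i$ over the field $\mathbb F[X]/(\Lambda)$. This polynomial in $Z$ is nonzero and has degree less than $K$. We find its roots and keep those that belong to $L$. □

#### 2.1.2. Concatenation

Let $\Sigma=\mathbb F^r$ and $\theta=c(\log|\Sigma|+2)$. An inner code is a map $\psi:\Sigma\times[g]\to[k]$. A symbol $\sigma\in\Sigma$ is *heavy* for a set $S\subseteq[g]\times[k]$ if

$$\big|\{i\in[g]:(i,\psi(\sigma,i))\in S\}\big|>\Big(1+\frac1c\Big)\frac{|S|}{k}+\theta. \tag{3}$$

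We call $\psi$ *good* if every $S$ has fewer than $gk$ heavy symbols. Allowing such long lists lets us keep $\theta$ logarithmic.

**Lemma 3.** *If the values of $\psi$ are uniform and $g^2k$-wise independent, then $\psi$ is good with probability at least $1-2^{-gk}$.*

*Proof.* Fix $S$ and $\sigma$, and put $\delta=1/c$ and $\mu=|S|/k$. The left-hand side $A$ of (3) is a sum of $g$ independent indicators and has mean $\mu$. Since $(1+\delta)\ln(1+\delta)\ge\delta$,

$$\mathbb E\big[(1+\delta)^A\big]\le e^{\delta\mu}\le(1+\delta)^{(1+\delta)\mu}.$$

By Markov's inequality and $(1+\delta)^c\ge2$, the symbol $\sigma$ is heavy with probability at most $(1+\delta)^{-\theta}\le1/(4|\Sigma|)$.

For $gk$ distinct symbols, these events depend on disjoint groups of values of $\psi$, with $g^2k$ values in total. They are therefore independent. A union bound over $S$ and the symbols shows that the failure probability is at most

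$$2^{gk}\,|\Sigma|^{gk}\,(4|\Sigma|)^{-gk}=2^{-gk}.\qquad\square$$

We now fix the parameters for the rest of Section 2.1. Let $c=\lceil6/\varepsilon\rceil$ and $r=3c$, and let $b$ be the least power of two with $b\ge3c^2N$. Set

$$q=b^c,\qquad k=b^{c-2},\qquad g=ck\theta,\qquad \ell=qg,\qquad \beta=(c+3)q\theta. \tag{4}$$

These numbers, and $|\Sigma|$, are polynomial in $N$. Since $\theta=O(\log b)$, we have $c\theta\le b^2$ for large $N$, and hence $g\le q$. Moreover, $\eta=3cNb\le b^2/c$. It follows that

$$\eta g\le q\theta,\qquad \ell/k=cq\theta,\qquad m=qgk\le q^3=b^r. \tag{5}$$

To sample $\psi$, embed $\Sigma\times[g]$ in the field with $q^{r+1}$ elements. Evaluate a uniformly random polynomial of degree less than $g^2k$ over that field, and keep $\log k$ bits of the result. This gives the independence required in Lemma 3.

Index the paths of $\mathcal G(\ell,k)$ by $(x,i)\in\mathbb F\times[g]$, and the edges by $(x,i,j)\in\mathbb F\times[g]\times[k]$. The paths with first index $x$ form block $x$. A message $p$ defines the cut

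$$R(p)=\big\{(x,i,\psi(\bar p(x),i)) : x\in\mathbb F,\ i\in[g]\big\}.$$

**Lemma 4.** *There is a deterministic polynomial-time procedure that maps $\psi$ and any $I\subseteq\mathcal E$ with $|I|\le\ell$ to a list $L$ of messages. If $\psi$ is good, then $L$ contains every $p$ with $|I\cap R(p)|>\beta$.*

*Proof.* Let $I_x=\{(i,j):(x,i,j)\in I\}$. By enumeration, compute

$$U=\{(x,\sigma)\in\mathbb F\times\Sigma:\sigma\text{ is heavy for }I_x\}.$$

If $|U|\ge b^r$, return the empty list. This cannot happen for a good $\psi$, because then $|U|<qgk\le b^r$. Otherwise, return the list $L$ of Lemma 2 for $a=1$ and $K=b^r$.

Let $\psi$ be good and $p\notin L$. By Lemma 2, there are at most $\eta$ blocks $x$ in which $\bar p(x)$ is heavy for $I_x$. Each of them contributes at most $g$ edges to $I\cap R(p)$. In all other blocks, inequality (3) fails. With (5), we obtain

$$
\begin{aligned}
|I\cap R(p)|&\le\eta g+\sum_{x\in\mathbb F}\Big(\Big(1+\frac1c\Big)\frac{|I_x|}{k}+\theta\Big)\\
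&\le q\theta+(c+1)q\theta+q\theta\;=\;\beta.\qquad\square
\end{aligned}
$$

#### 2.1.3. Hardness factor

Lemma 4 supplies the tests of Lemma 1, provided that we can recognize the hidden message in a short list. A formula with a unique solution allows this.

**Theorem 5.** *Unless NP = RP, no randomized polynomial-time algorithm has factor $(1-\varepsilon)|P_{\max}|$ on explicit instances of Problem (1). This holds even if $f$ is a matroid rank function and $\mathcal G=\mathcal G(\ell,k)$ with $k\ge m^{1/3-\varepsilon/2}$. In particular, no such algorithm has factor $m^{1/3-\varepsilon}$.*

*Proof.* Given a CNF formula $\phi_0$, apply the Valiant–Vazirani map to obtain $\phi$. Let $N$ be the larger of the lengths of the two formulas. Call a message *valid* if its coefficient vector is a satisfying assignment of $\phi$, padded with zeros. Choose the parameters (4) and sample $\psi$. By (5),

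$$k=b^{c-2}\ge m^{1/3-2/(3c)}\ge m^{1/3-\varepsilon/2}.$$

The cost is computed by the procedure of Lemma 1, with each test answered as follows. Compute the list $L$ of Lemma 4 for the tested set $I$. Answer "yes" if and only if some valid $p\in L$ has $|I\cap R(p)|>\beta$. Once $\phi$ and $\psi$ are fixed, this computation is deterministic and takes polynomial time. We can thus construct a circuit for it in polynomial time. Two cases matter.

1. If $\phi$ is unsatisfiable, then no message is valid. The circuit computes $h$, for every choice of $\psi$.
2. If $\phi$ has exactly one solution, with message $p^*$, and $\psi$ is good, then by Lemma 4 every test is answered correctly for $R=R(p^*)$. The circuit computes $f_R$ on all inputs.

Run the supposed algorithm on this instance, stopping it at its polynomial time bound. Accept if it returns a cut on which the circuit has a value below $\ell$.

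If $\phi_0$ is unsatisfiable, we are in the first case and never accept. If $\phi_0$ is satisfiable, the second case occurs with inverse polynomial probability, by the Valiant–Vazirani theorem and Lemma 3. In that case $f_R(C^*)\le\beta$, and the guarantee of the algorithm is at most

$$(1-\varepsilon)k\beta=(1-\varepsilon)\Big(1+\frac3c\Big)\ell\le\Big(1-\frac\varepsilon2\Big)\ell .$$

We then accept with probability at least $\varepsilon/2$. For a guarantee in expectation, this follows from Markov's inequality. Polynomially many repetitions place SAT in RP.

The last claim follows because $m^{1/3-\varepsilon}\le(1-\varepsilon)k$ for large $m$. □

### 2.2. Alternative reductions

The reduction above is randomized, and its costs are defined through a decoder. We now address these two points separately.

#### 2.2.1. Planting many cuts

Without isolating a solution, we must make the cuts of all satisfying assignments cheap at once. Balcan & Harvey (2018) construct matroids with many prescribed sets of low rank from expanders. In general, their matroids have no short description. We apply their construction to the sets $\Gamma(p)$ and show that the rank can then be computed from the formula alone.

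Let $\phi$ be a CNF formula of length $N$, and let $W$ be its set of valid messages. For a constant $r$, let $b$ be the least power of two that exceeds $(4Nr)^{1/\varepsilon}$. We use Section 2.1.1 with $c=r+1$, and set

$$q=b^{r+1},\qquad \beta=4\eta,\qquad \tau=b^r/2.$$

Then $\beta<q$ and $\eta\tau=Nrq/2>q$. The graph is $\mathcal G(q,q^r)$. We identify its edges with $\mathbb F^{r+1}$, where the first coordinate names the path. Each $\Gamma(p)$ is thus a cut.

The sets $\Gamma(p)$ expand, as shown by Guruswami et al. (2009):

$$|\Gamma(J)|\ge(q-\eta)|J|\qquad\text{whenever }|J|\le2\tau. \tag{6}$$

Indeed, if $J$ violated (6), we could apply Lemma 2 with $U=\Gamma(J)$, $a=q-\eta$ and $K=|J|$. Some $p\in J\setminus L$ would then have $q=|\Gamma(p)\cap U|<a+\eta=q$.

Define

$$F(C,J)=|C\cup\Gamma(J)|-(q-\beta)|J|,\qquad f(C)=\min\Big\{q,\ \min_{J\subseteq W,\ |J|\le\tau}F(C,J)\Big\}. \tag{7}$$

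For completeness, we verify that this is a matroid.

**Lemma 6.** *The function $f$ in (7) is a matroid rank function.*

*Proof.* By (6),

$$F(C,J)\ge3\eta|J|\qquad\text{whenever }|J|\le2\tau. \tag{8}$$

Together with $F(\emptyset,\emptyset)=0$, this gives $f(\emptyset)=0$. The function $f$ is integral and nondecreasing, and the choice $J=\emptyset$ shows that $f(C)\le|C|$.

It remains to show that $f(C)+f(C')\ge f(C\cup C')+f(C\cap C')$. If $f(C)=q$ or $f(C')=q$, this follows from monotonicity and $f\le q$. Otherwise, let $J$ and $J'$ attain the minima for $C$ and $C'$. The function $F$ is a coverage function minus a modular function, on the disjoint union of edges and messages. Hence

$$f(C)+f(C')\ge F(C\cup C',J\cup J')+F(C\cap C',J\cap J').$$

The last term is at least $f(C\cap C')$. If $|J\cup J'|\le\tau$, the first term on the right is at least $f(C\cup C')$ by definition. Otherwise, (8) bounds it from below by $3\eta\tau>q\ge f(C\cup C')$. □

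The set $W$ may be exponentially large. Nevertheless, only a few of its members matter for any one query.

**Lemma 7.** *Given $\phi$ and $C$, we can compute $f(C)$ in deterministic polynomial time.*

*Proof.* The matroid has rank at most $q$. By the greedy algorithm, it suffices to evaluate $f(I)$ for $|I|\le q$. Apply Lemma 2 with $U=I$, $a=\eta$ and $K=\tau$. We obtain a list $L$ with $|L|<\tau$ such that, for every $p\notin L$, the set $\Gamma(p)$ meets $I\cup\Gamma(L)$ in fewer than $2\eta$ edges.

Let $|J|\le\tau$ and $D=J\setminus L$. By (6),

$$
\begin{aligned}
F(I,J)-F(I,J\cap L)&=\big|\Gamma(D)\setminus(I\cup\Gamma(J\cap L))\big|-(q-\beta)|D|\\
&\ge(q-\eta)|D|-2\eta|D|-(q-4\eta)|D|\;\ge\;0 .
\end{aligned}
$$

The inner minimum in (7) is therefore attained by a subset of $L\cap W$, and all such subsets satisfy the size constraint. We find $L\cap W$ by checking each member of $L$ against $\phi$. Then we minimize the submodular function $J\mapsto F(I,J)$ over its subsets. □

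**Theorem 8.** *For explicit matroid rank functions, it is NP-hard under deterministic reductions to approximate Problem (1) within $m^{1/4-\varepsilon}$. The same holds for the factor $\Delta^{1-\varepsilon}$.*

*Proof.* Lemmas 6 and 7 yield an explicit instance in polynomial time. If $\phi$ is unsatisfiable, then $f(C)=\min\{|C|,q\}$, and every cut costs $q$. If $p\in W$, then $f(\Gamma(p))\le F(\Gamma(p),\{p\})=\beta$. Any factor below

$$q/\beta=b^r/(4Nr)>b^{r-\varepsilon}$$

thus decides satisfiability.

For the first claim, take $r=1$. Then $m=b^4$ and $b^{1-\varepsilon}\ge m^{1/4-\varepsilon}$. For the second, take $r+1\ge2/\varepsilon$. Every minimal cut has $q$ edges, so $\Delta\le q$, and

$$b^{r-\varepsilon}\ge b^{r-1}=q^{1-2/(r+1)}\ge\Delta^{1-\varepsilon}.\qquad\square$$

#### 2.2.2. Label costs

Our last reduction needs no decoder, because the formula is placed in the graph. We split its variables into groups, and make it expensive to use two different assignments of one group.

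Forcing two selected codewords to collide is familiar from parameterized set cover (Lin, 2019; Karthik & Livni Navon, 2021). To test all groups with one short vector, we use that each direction of the hypercube is an induced matching in its bipartite adjacency graph. This is a Ruzsa–Szemerédi structure (cf. Fischer et al., 2002). The way the other groups drop out of a test resembles private information retrieval (Chor et al., 1998).

Assume $\varepsilon<1/8$. Let $\phi$ be a 3-CNF formula with $N$ variables and $O(N^3)$ nonempty clauses. Split the variables evenly into $d=\lfloor\frac12\log N\rfloor$ groups, and put

$$\mu=2^{d-1},\qquad \kappa=\lceil\varepsilon\mu\rceil,\qquad \lambda=\big\lceil\lceil N/d\rceil/\kappa\big\rceil,\qquad Z=2^{\lambda\mu}.$$

In this section, $\mathbb F$ is the field with $2^\lambda$ elements. For large $N$, we have $|\mathbb F|\ge\mu$, $\kappa\le2\varepsilon\mu$ and $\log Z=\Theta(N/\log N)$.

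A group has at most $|\mathbb F|^\kappa\le Z^{2\varepsilon}$ assignments. Encode the assignments $w$ of group $i$ by distinct words $\hat w$ of a Reed–Solomon code with length $\mu$ and dimension $\kappa$. Two such words agree in at most $\kappa-1\le\varepsilon\mu$ coordinates. We index the coordinates by the $\mu$ sets $S\subseteq[d]$ that contain $i$.

Let $u$ and $y$ range over the $Z^2$ vectors over $\mathbb F$ that are indexed by all subsets of $[d]$. For an assignment $w$ of group $i$, define the label

$$\operatorname{lab}(u,y,i,w)=\Big(i,\ (u_S)_{S\ni i},\ w,\ \big(y_S-\hat w_S\,u_{S\setminus\{i\}}\big)_{S\ni i}\Big). \tag{9}$$

Its first two components are its *slot*. There are $dZ$ slots.

The graph is series-parallel:

1. For each $u$, $y$ and clause, form a path with one edge for every pair $(i,w)$ such that $w$ makes a literal of the clause true. This edge has the label (9).
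2. For fixed $u$ and $y$, join the paths of all clauses in parallel.
3. For fixed $u$, join these graphs in series over all $y$.
4. Join the results in parallel over all $u$, between $s$ and $t$.

An edge set is a cut if and only if, for every $u$, there is a $y$ for which it meets the paths of all clauses. For large $N$, the number of edges is $m=O(N^3Z^{4+2\varepsilon})\le Z^{4+3\varepsilon}$.

**Lemma 9.** *If $\phi$ is satisfiable, some cut has at most $dZ$ labels. Otherwise, every cut has at least $Z^{(3-\varepsilon)/2}$ labels.*

*Proof.* Let $(w^1,\dots,w^d)$ satisfy $\phi$. For each $u$, choose $y$ by

$$y_S=\sum_{j\in S}\hat w^{j}_S\,u_{S\setminus\{j\}}.$$

On each clause path for this $u$ and $y$, cut an edge of the form $(i,w^i)$. For $S\ni i$, the last component of its label has the entry

$$\sum_{j\in S\setminus\{i\}}\hat w^{j}_S\,u_{S\setminus\{j\}}.$$

Every set $S\setminus\{j\}$ in this sum contains $i$. The slot therefore determines the whole label, and the cut has at most $dZ$ labels.

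Now let $\phi$ be unsatisfiable, and let $\mathcal L$ be the set of labels of a cut. Fix $u$, and a $y$ for which the cut meets all clause paths. If each group $i$ had at most one $w$ with $\operatorname{lab}(u,y,i,w)\in\mathcal L$, these partial assignments would extend to a solution of $\phi$. Hence $\mathcal L$ contains two labels $\operatorname{lab}(u,y,i,w)$ and $\operatorname{lab}(u,y,i,w')$ with $w\ne w'$. They share a slot. Charge $u$ to this pair.

The pair determines $u_S$ for all $S\ni i$. Subtracting its last components also gives $(\hat w_S-\hat w'_S)\,u_{S\setminus\{i\}}$ for all $S\ni i$. This fixes all but at most $\varepsilon\mu$ of the remaining coordinates of $u$. Thus at most $Z^\varepsilon$ vectors are charged to one pair.

Only $Z$ vectors $u$ are consistent with a given slot. A slot that contains $a$ labels of $\mathcal L$ therefore receives at most

$$\min\{Z,\ a^2Z^\varepsilon\}\le aZ^{(1+\varepsilon)/2}$$

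charges. Summing over the slots gives $Z^2\le|\mathcal L|\,Z^{(1+\varepsilon)/2}$. □

**Theorem 10.** *Under ETH, no deterministic polynomial-time algorithm has factor $m^{1/8-\varepsilon}$ for label costs, even on series-parallel graphs.*

*Proof.* For large $N$, the ratio of the two bounds in Lemma 9 is

$$Z^{(1-\varepsilon)/2}/d\;\ge\;Z^{1/2-\varepsilon}\;>\;Z^{(4+3\varepsilon)(1/8-\varepsilon)}\;\ge\;m^{1/8-\varepsilon}.$$

Such an algorithm would decide $\phi$ in time $Z^{O(1)}=2^{O(N/\log N)}$. □

### 2.3. Discussion

Theorems 5 and 8 show that access to the model does not allow substantially better structural guarantees. The greedy cover and the rounded relaxation of JB achieve $|P_{\max}|$, while $(1-\varepsilon)|P_{\max}|$ is hard. Their flow algorithm achieves $\Delta$, while $\Delta^{1-\varepsilon}$ is hard.

The circuits in these two theorems have polynomial size, with a degree that depends on $\varepsilon$. The functions themselves have short descriptions. Since $g^2k\le m$, the formula, the polynomial $\Lambda$ and the inner code together take $O(m\log m)$ bits. If this description is taken as the input, the exponents $1/3$ and $1/4$ also hold in terms of the input length. The same functions give these exponents for minimizing an explicit matroid rank function over all sets of at least a prescribed size, because the proofs only use that a cut has at least as many edges as there are paths.

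The range between $m^{1/3}$ and $m^{1/2}$ remains open for explicit costs. The loss can be read off from $m=qgk$. We need at least $k$ blocks so that a few heavy blocks contribute less than $\beta$. We also need at least $k$ paths per block so that the additive term in (3) is small compared with the average overlap. A version of Lemma 4 with $\ell\le k^{1+\varepsilon}$ and $\beta\le k^{2\varepsilon}$, for every $\varepsilon>0$, would give exponents approaching $1/2$ by the same proof. We do not know such a code.

## References

Balcan, M.-F. and Harvey, N. J. A. Submodular functions: learnability, structure, and optimization. *SIAM J. on Computing*, 47(3), 2018.

Berlekamp, E. R. Factoring polynomials over large finite fields. *Mathematics of Computation*, 24, 1970.

Chlamtáč, E., Makarychev, Y., and Vakilian, A. Approximating red-blue set cover and minimum monotone satisfying assignment. In *APPROX*, 2023.

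Chor, B., Goldreich, O., Kushilevitz, E., and Sudan, M. Private information retrieval. *J. of the ACM*, 45(6), 1998.

Dinur, I., Harsha, P., and Kindler, G. Polynomially low error PCPs with polyloglog n queries via modular composition. In *STOC*, 2015.

Dobzinski, S. and Vondrák, J. From query complexity to computational complexity. In *STOC*, 2012.

Ene, A., Vondrák, J., and Wu, Y. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *SODA*, 2013.

Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., and Samorodnitsky, A. Monotonicity testing over general poset domains. In *STOC*, 2002.

Fujishige, S. *Submodular Functions and Optimization.* Elsevier, 2nd edition, 2005.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *SODA*, 2009.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. of the ACM*, 56(4), 2009.

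Hirahara, S. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

Impagliazzo, R. and Paturi, R. On the complexity of k-SAT. *J. of Computer and System Sciences*, 62(2), 2001.

Jegelka, S. and Bilmes, J. Approximation bounds for inference using cooperative cuts. In *ICML*, 2011.

Jegelka, S. and Bilmes, J. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017.

Karthik C. S. and Livni Navon, I. On hardness of approximation of parameterized set cover and label cover: threshold graphs from error correcting codes. In *SOSA*, 2021.

Lin, B. A simple gap-producing reduction for the parameterized set cover problem. In *ICALP*, 2019.

Parvaresh, F. and Vardy, A. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*, 2005.

Shoup, V. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

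Svitkina, Z. and Fleischer, L. Submodular approximation: sampling-based algorithms and lower bounds. In *FOCS*, 2008.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

Zhang, P. and Tang, L. Minimum label s-t cut has large integrality gaps. arXiv:1908.11491, 2019.

Zhang, P., Cai, J.-Y., Tang, L.-Q., and Zhao, W.-B. Approximation and hardness results for label cut and related problems. *J. of Combinatorial Optimization*, 21(2):192–208, 2011.
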